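# A geometry-independent error estimate for the level set approach to a state-constrained optimal control problem

Claude

*Autonomous unpublished manuscript*

**Summary.** Distributed control of the Poisson equation in two or three dimensions is considered, with a smooth upper bound on the state that is inactive at the boundary. The level set method of Hintermüller and Ring solves a linear system outside a trial active set and measures the remaining Neumann residual in $L^2$ of the interface. Under a sign condition on the data, we show that this residual and the violation of the state constraint bound the $L^2$ errors of state and control. The estimate holds for all smooth trial sets, with a constant independent of their perimeter, curvature and topology. The residual enters with exponent $2/3$, which in the plane is optimal for estimates that are uniform on bounded sets of data. If the sign condition holds only on the trial sets, convergence persists. The residual must not be divided by the perimeter: the normalized functional has minimizing sequences with a wrong limit. The main tool is a Harnack inequality for functions with small Cauchy data on an arbitrary smooth interface.

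*Mathematics Subject Classification (2020):* 35R35, 49K20, 49Q10, 65N15

## 1 Introduction

We study the state constrained optimal control problem

$$
\begin{aligned}
&\text{minimize} && \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\
&\text{subject to} && -\Delta y=u \text{ and } y\le\psi \text{ in }\Omega,\qquad y=0\text{ on }\Sigma=\partial\Omega .
\end{aligned}\tag{1.1}
$$

Here $\alpha>0$, the bounded domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is convex or of class $C^{1,1}$, $y_d\in C(\bar\Omega)$, and $\psi\in C^4(\bar\Omega)$ is positive on $\Sigma$. We denote the solution by $(y^*,u^*)$ and put

$$
f=y_d-\psi-\alpha\Delta^2\psi,\qquad \mathcal M=\{x\in\Omega: f(x)\ge0\}.
$$

In [13] Hintermüller and Ring take the active set as the unknown. Given a trial set $\mathcal A$ with boundary $\Gamma$, they solve

$$
\begin{gathered}
\Delta y+u=0,\quad y-\alpha\Delta u=y_d\quad\text{in }\mathcal I=\Omega\setminus\mathcal A,\\
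y=u=0\ \text{ on }\Sigma,\qquad y=\psi,\ \ u=-\Delta\psi\ \text{ on }\Gamma .
\end{gathered}\tag{1.2}
$$

Let $(y_\Gamma,u_\Gamma)$ be the solution, extended by $(\psi,-\Delta\psi)$ to $\mathcal A$. Starting from a subset of $\mathcal M$, they move $\Gamma$ by a level set method so as to decrease

$$
K(\Gamma)=\frac1{2|\Gamma|}\int_\Gamma\Big(|\partial_n(y_\Gamma-\psi)|^2+c_1\big(\partial_n(u_\Gamma+\Delta\psi)\big)_+^2\Big)+\frac{c_2}2\int_\Omega(y_\Gamma-\psi)_+^2 , \tag{1.3}
$$

where $\partial_n$ is the exterior normal derivative on $\mathcal I$. By their optimality conditions, $K(\Gamma)=0$ and $\mathcal A\subset\mathcal M$ imply that $(y_\Gamma,u_\Gamma)$ is optimal.

We ask whether a *small* residual implies that $(y_\Gamma,u_\Gamma)$ is *nearly* optimal when nothing is known about the geometry of $\Gamma$. This is the relevant setting for a level set method, which imposes no bound on perimeter, curvature or number of components.

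The difficulty is that $\Delta y_\Gamma$ contains a single layer on $\Gamma$ whose density is the Neumann residual. The Cauchy–Schwarz inequality bounds its mass only up to a factor $|\Gamma|^{1/2}$. One has to exclude that a fixed mass is spread thinly over a very large surface. The layer is closely related to harmonic measure, which in $\mathbb R^3$ need not be carried by any two-dimensional set [16].

The answer involves the quantities

$$
\begin{aligned}
E(\Gamma)&=\|y_\Gamma-y^*\|_{L^2(\Omega)}+\|u_\Gamma-u^*\|_{L^2(\Omega)},\\
R(\Gamma)&=\|\partial_n(y_\Gamma-\psi)\|_{L^2(\Gamma)}^{2/3}+\|\nabla(y_\Gamma-\psi)_+\|_{L^2(\Omega)}^{1/2}.
\end{aligned}
$$

If $\mathcal M=\Omega$, as in the first test example of [13], we prove that

$$
E(\Gamma)\le C\,R(\Gamma) \tag{1.4}
$$

for all smooth trial sets, with $C$ depending only on the data. If merely $\mathcal A\subset\mathcal M$ and $f$ is Lipschitz, we obtain $E\le CR^{1/3}$.

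Let $\tilde K$ be the functional (1.3) without the factor $1/|\Gamma|$. We show that $\tilde K(\Gamma_k)\to0$ implies $E(\Gamma_k)\to0$ for smooth trial sets in $\mathcal M$, even if $c_1=0$. For $K$ itself this implication is false.

The shape formulation of (1.1) was developed further in [12]. For Bernoulli-type problems, tracking of Neumann data is analyzed in [8] through the shape Hessian, and [9] derives convergence of approximate shapes from its coercivity. That theory is local, in a smooth neighborhood of the optimal shape. The stability estimates with an $L^2$ Neumann residual for Serrin's problem in [10], [15] have constants that depend on the geometry of the domain. We know of no earlier estimate for (1.2) that is uniform over all smooth interfaces. No regularity of the optimal active set is needed for it.

The closest precursor of our main tool is a consequence of the monotonicity formulas of Agostiniani and Mazzieri [2, Thm. 1.1]; see also Colding [7] and, in the plane, Jones and Wolff [14]. It states that the capacitary potential $U$ of any smooth body in $\mathbb R^3$ satisfies $\int_\Gamma|\nabla U|^2\ge4\pi$. From these works we take the idea of pairing a harmonic function with a subharmonic function of its gradient. Our inequality is local, has a right-hand side, and allows changes of sign.

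Section 2 collects the optimality conditions and a priori bounds. In section 3 we state the Harnack inequality and use it to estimate the single layer. The error estimate is derived in section 4. Section 5 contains examples on the normalization and on the exponent. The Harnack inequality is proved in the appendix.

## 2 First Order Conditions and the Relaxed System

The following assumptions are in force throughout.

(A1) $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain which is convex or of class $C^{1,1}$.

(A2) $y_d\in C(\bar\Omega)$, $\psi\in C^4(\bar\Omega)$, and $\psi\ge\psi_0>0$ on $\Sigma$.

Unless stated otherwise, constants depend only on $\Omega$, $\alpha$, $\psi_0$ and upper bounds for $\|y_d\|_\infty$ and $\|\psi\|_{C^4}$. We write $\|\cdot\|$ for the $L^2$ norm with respect to Lebesgue measure, $a_\pm=\max(\pm a,0)$, and $\delta_\Gamma$ for surface measure on $\Gamma$.

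Put $w^*=\psi-y^*$, $v^*=u^*+\Delta\psi$ and $\mathcal A^*=\{w^*=0\}$. The optimality system ([5], [13, (2.2)]) reads

$$
\Delta w^*=v^*,\qquad \alpha\Delta v^*+w^*+f=\lambda^*,\qquad w^*\ge0, \tag{2.1}
$$

where $\lambda^*$ is a nonnegative measure supported in $\mathcal A^*$. It is known that $u^*\in H_0^1(\Omega)$, and hence $w^*\in H^3_{\rm loc}(\Omega)$; see [11], [6]. We need the quantitative form

$$
\|w^*\|_{H^2(\Omega)}+\|v^*\|_{H^1(\Omega)}+\|\lambda^*\|_{H^{-1}(\Omega)}\le C. \tag{2.2}
$$

To see this, note that a sufficiently negative constant control is feasible. This gives the first bound, and so $\mathcal A^*$ keeps a fixed distance from $\Sigma$. Let $\chi$ be a Lipschitz cutoff that equals one on $\Sigma$ and vanishes near $\mathcal A^*$. For a radial mollifier $\phi_\varepsilon$, the functions $\varepsilon^{-2}(\phi_\varepsilon*w^*-w^*)$ are nonnegative on $\mathcal A^*$ and converge in $H^1_{\rm loc}$ to a positive multiple of $v^*$. Hence $\langle\lambda^*,v^*-\chi\Delta\psi\rangle\ge0$. Inserting (2.1) gives the second bound, and the third follows.

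By a *trial set* we mean a nonempty compact set $\mathcal A\subset\Omega$ which is the closure of an open set with $C^\infty$ boundary $\Gamma$. Neither $\mathcal A$ nor $\mathcal I$ has to be connected. Problem (1.2) is uniquely solvable [13, Prop. 3]. The functions $w=\psi-y_\Gamma$ and $v=u_\Gamma+\Delta\psi$ satisfy

$$
\begin{gathered}
\Delta w=v,\quad-\alpha\Delta v=w+f\quad\text{in }\mathcal I,\\
w=v=0\ \text{ on }\mathcal A,\qquad w=\psi,\ \ v=\Delta\psi\ \text{ on }\Sigma .
\end{gathered}\tag{2.3}
$$

Both belong to $H^1(\Omega)\cap C(\bar\Omega)$. By $W^{2,p}$ regularity, $v$ is $C^1$ and $w$ is $C^3$ on $\mathcal I\cup\Gamma$. Let $\nu$ be the unit normal on $\Gamma$ pointing into $\mathcal I$, and set $g=\partial_\nu w$. Then

$$
R(\Gamma)=\|g\|_{L^2(\Gamma)}^{2/3}+\|\nabla w_-\|^{1/2}.
$$

**Proposition 1** *For every trial set,*

$$
\|w\|_\infty+\|v\|_\infty\le C,\qquad\|\nabla w_-\|^2\le C\|w_-\|, \tag{2.4}
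$$

*and, in the sense of distributions in $\Omega$,*

$$
\Delta w_-\ge-|v|,\qquad\Delta|v|\ge-C,\qquad\Delta|w|\ge|g|\delta_\Gamma-|v|. \tag{2.5}
$$

*Proof.* Subtract from $w$ and $v$ the harmonic functions in $\mathcal I$ with the same boundary values, which are bounded by the maximum principle. The remainders $w_0,v_0\in H_0^1(\mathcal I)$ satisfy

$$
\alpha\int_{\mathcal I} vv_0=-\alpha\int_{\mathcal I}\nabla w_0\cdot\nabla v_0=-\int_{\mathcal I}(w+f)w_0 .
$$

Thus $\|w\|+\|v\|\le C$. The Green function of $\mathcal I$ is dominated by that of a ball containing $\Omega$, which is square integrable uniformly in its pole. This gives the first bound. Testing $\Delta w=v$ with $w_-\in H_0^1(\mathcal I)$ gives the second.

For $\varepsilon>0$ the functions $(\pm w-\varepsilon)_+$ and $(\pm v-\varepsilon)_+$ vanish near $\mathcal A$. We apply Kato's inequality to them and let $\varepsilon\to0$. This gives the first two inequalities in (2.5) and shows that $\Delta|w|+|v|$ is a nonnegative measure. Near a point of $\Gamma$ with $g\ne0$, the function $w$ has one sign. So the restriction of this measure to $\Gamma\cap\{g\ne0\}$ is $|g|\delta_\Gamma$. □

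In particular, for $c_1\ge0$ and $c_2>0$, and with a constant that also depends on $c_2$,

$$
R(\Gamma)\le C\big(\tilde K(\Gamma)^{1/3}+\tilde K(\Gamma)^{1/8}\big). \tag{2.6}
$$

## 3 Estimates near the interface

The following result is independent of the control problem.

**Theorem 1** *Let $n\in\{2,3\}$, and let $\mathcal A\subset\mathbb R^n$ be the closure of an open set with smooth boundary $\Gamma$. Let $w\in C(\bar B_1)$ vanish on $\mathcal A$ and be of class $C^3$ on $\bar B_1\setminus\operatorname{int}\mathcal A$. Put $v=\Delta w$ outside $\mathcal A$, and*

$$
N=\|\partial_\nu w\|_{L^2(\Gamma\cap B_1)}+\|w_-\|_{L^\infty(B_1)}+\|v\|_{L^\infty(B_1\setminus\mathcal A)}+\|\nabla v\|_{L^1(B_1\setminus\mathcal A)} .
$$

*There are absolute constants $C$ and $L$ such that, if $0\in\mathcal A$, then*

$$
w(x)\le CN(1-|x|)^{-L}\qquad\text{for all }x\in B_1 .
$$

*Proof.* See Appendix A. □

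For $n\ge3$, the function $w=(1-(\varepsilon/|x|)^{n-2})_+$ with $\mathcal A=\bar B_\varepsilon$ has $\int_\Gamma|\partial_\nu w|^p=c\,\varepsilon^{n-1-p}$. Hence the theorem fails for $n\ge4$. For $n=3$ it fails if $L^2$ is replaced by $L^p$ with $p<2$.

We return to (2.3). Let $x_0\in\mathcal A$, $B_r=B_r(x_0)\subset\Omega$ and $0<\tau<1$. Testing the equation for $v$ with $\zeta^2v$, where $\zeta$ is a cutoff function, gives

$$
\|\nabla v\|_{L^1(B_{(1+\tau)r/2})}\le C_\tau r^{n-1}\Big(\sup_{B_r}|v|+r^2\Big).
$$

Theorem 1, rescaled to $B_{(1+\tau)r/2}$, therefore yields

$$
\sup_{B_{\tau r}}|w|\le C_\tau\Big(r^{\frac{3-n}2}\|g\|_{L^2(\Gamma\cap B_r)}+\sup_{B_r}w_-+r^2\sup_{B_r}|v|+r^4\Big). \tag{3.1}
$$

We first use this to keep the interface away from $\Sigma$.

**Proposition 2** *There are constants $\rho_1,r_1>0$ such that $R(\Gamma)\le\rho_1$ implies $\operatorname{dist}(\mathcal A,\Sigma)\ge r_1$ and $\|\nabla v\|\le C$.*

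*Proof.* Extended by zero, $w_-$ satisfies $\Delta w_-\ge-C$ in $\mathbb R^n$. By the mean value and Poincaré inequalities,

$$
\|w_-\|_\infty\le C\big(s^{-n/2}R(\Gamma)^2+s^2\big)\qquad\text{for all }s>0. \tag{3.2}
$$

So $\|w_-\|_\infty$ tends to zero with $R(\Gamma)$.

Let $r=\operatorname{dist}(\mathcal A,\Sigma)=|x_0-p|$ with $x_0\in\mathcal A$ and $p\in\Sigma$. In $\Omega\cap B_r(p)$, both $y_\Gamma$ and $\Delta y_\Gamma$ are bounded by $C$, and $y_\Gamma=0$ on $\Sigma$. The exterior sphere barrier gives $|y_\Gamma(x)|\le C|x-p|/r$ there. Hence $w\ge\psi_0/2$ at $p+\tau_0(x_0-p)$, for a small constant $\tau_0>0$. Now (3.1) with $\tau=1-\tau_0/2$ gives

$$
\psi_0/2\le C\big(\|g\|_{L^2(\Gamma)}+\|w_-\|_\infty+r^2\big).
$$

For small $\rho_1$ this forces $r\ge r_1$.

The bound on $\nabla v$ follows by testing its equation with $v-\chi\Delta\psi\in H_0^1(\mathcal I)$, where $\chi=(1-\operatorname{dist}(\cdot,\Sigma)/r_1)_+$. □

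We may assume $\rho_1\le\min(1,r_1/10)$. The next result takes the place of a trace theorem on $\Gamma$.

**Proposition 3** *If $\rho>0$ and $R(\Gamma)\le\rho\le\rho_1$, then*

$$
\int_\Gamma|g|\,|\varphi|\le C\big(\rho^2\|\nabla\varphi\|+\rho\|\varphi\|\big)\qquad\text{for all }\varphi\in H_0^1(\Omega). \tag{3.3}
$$

*Proof.* Equip $H^1(\mathbb R^n)$ with the norm $\|\varphi\|_\rho=(\|\nabla\varphi\|^2+\rho^{-2}\|\varphi\|^2)^{1/2}$. The measure $\sigma=|g|\delta_\Gamma$ has a finite dual norm $\|\sigma\|_*$. We must show that $\|\sigma\|_*\le C\rho^2$.

Fix a radial mollifier $\phi\ge0$ that is supported in $B_1$ and positive on $\bar B_{1/2}$, and put $\phi_\rho=\rho^{-n}\phi(\cdot/\rho)$. Let $k_\rho$ be the compactly supported solution of $-\Delta k_\rho=\delta_0-\phi_\rho$. It is nonnegative, is supported in $B_\rho$, and has integral $C\rho^2$. Its Fourier transform $(1-\hat\phi(\rho\xi))/|\xi|^2$ is comparable to $(|\xi|^2+\rho^{-2})^{-1}$. Therefore

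$$
\|\sigma\|_*^2\le C\int k_\rho*\sigma\,d\sigma. \tag{3.4}
$$

Convolving the last inequality in (2.5) with $k_\rho$ gives

$$
k_\rho*\sigma\le\phi_\rho*|w|-|w|+k_\rho*|v|
$$

near $\Gamma$. This holds pointwise, since both sides are continuous. For balls centered at $x\in\Gamma$, estimate (3.1) then gives

$$
k_\rho*\sigma(x)\le C\Big(\rho^{\frac{3-n}2}\|g\|_{L^2(\Gamma\cap B_{2\rho})}+\sup_{B_{2\rho}}w_-+\rho^2\sup_{B_{2\rho}}|v|+\rho^4\Big).
$$

By (2.5) and the mean value inequality,

$$
\sup_{B_{2\rho}}w_-\le C\rho^{-n}\int_{B_{3\rho}}w_-+C\rho^2\sup_{B_{3\rho}}|v|,\qquad
\sup_{B_{3\rho}}|v|\le C\rho^{-n}\int_{B_{4\rho}}|v|+C\rho^2 .
$$

Let $\chi\ge0$ be a fixed Lipschitz function that vanishes outside $\Omega$ and equals one at the points of $\Omega$ at distance at least $r_1/2$ from $\Sigma$. Define

$$
q=\chi\,(w_-+\rho^2|v|),\qquad F(x)=\rho^{\frac{3-n}2}\|g\|_{L^2(\Gamma\cap B_{3\rho}(x))}+\rho^4\mathbf 1_\Omega(x).
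$$

Since $q=0$ on $\Gamma$, the preceding estimates imply

$$
k_\rho*\sigma\le C\big(\phi_{8\rho}*q-q+\phi_{8\rho}*F\big)\qquad\text{on }\Gamma. \tag{3.5}
$$

We have $\|\nabla w_-\|\le\rho^2$ and $\|g\|_{L^2(\Gamma)}\le\rho^{3/2}$. Proposition 2 gives $\|\nabla q\|\le C\rho^2$, and Fubini's theorem gives $\|F\|\le C\rho^3$. Consequently

$$
\|\phi_{8\rho}*q-q\|_\rho+\|\phi_{8\rho}*F\|_\rho\le C\|\nabla q\|+C\rho^{-1}\|F\|\le C\rho^2 .
$$

Integrating (3.5) against $\sigma$ and using (3.4), we obtain $\|\sigma\|_*^2\le C\rho^2\|\sigma\|_*$. □

## 4 Error Analysis

Suppose for the moment that $\rho>0$ and $R(\Gamma)\le\rho\le\rho_1$. The differences $e=w-w^*$ and $d=v-v^*$ belong to $H_0^1(\Omega)$, and $E=E(\Gamma)=\|e\|+\|d\|$. By (2.2) and Proposition 2, $\|\nabla d\|\le C$. Subtracting (2.1) from (2.3) gives, in $\Omega$,

$$
\Delta e=d+g\,\delta_\Gamma,\qquad\alpha\Delta d+e=\lambda_\Gamma-\lambda^*,\qquad\lambda_\Gamma:=f\mathbf 1_{\mathcal A}+\alpha\,\partial_\nu v\,\delta_\Gamma .
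$$

Testing the first equation with $e$ and using (3.3) shows that

$$
\|e\|_{H^1(\Omega)}\le C(E+\rho). \tag{4.1}
$$

Testing the first equation with $\alpha d$ and the second with $e$ gives

$$
\alpha\|d\|^2+\|e\|^2=-\alpha\int_\Gamma gd-\langle\lambda^*,e\rangle+\langle\lambda_\Gamma,e\rangle. \tag{4.2}
$$

By (3.3), (2.2) and the fact that $w^*=0$ on the support of $\lambda^*$,

$$
\Big|\int_\Gamma gd\Big|\le C\rho(E+\rho),\qquad-\langle\lambda^*,e\rangle\le\int w_-\,d\lambda^*\le C\rho^2. \tag{4.3}
$$

On $\mathcal A$ we have $e=-w^*\le0$. Hence

$$
\langle\lambda_\Gamma,e\rangle\le\int_{\mathcal A}f_-|e|+\alpha\int_\Gamma(\partial_\nu v)_-|e|. \tag{4.4}
$$

The function $(\partial_\nu v)_-$ is the one penalized by $c_1$ in (1.3). It does not appear in $R$, and we control it by a comparison argument.

Fix a constant $\kappa_0\ge4$ with $\Delta\psi+\kappa_0\psi\ge0$ on $\Sigma$. For $0<\ell\le1$ put $\kappa=\kappa_0\ell^{-2}$. In $\mathcal I$,

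$$
(\kappa-\Delta)(v+\kappa w)=\frac f\alpha+\Big(\kappa^2+\frac1\alpha\Big)w\ge-G,\qquad G:=\frac{f_-}\alpha+\Big(\kappa^2+\frac1\alpha\Big)w_- .
$$

Let $z\in H_0^1(\mathcal I)$ solve $(\kappa-\Delta)z=G$. By the maximum principle, $z$ and $v+\kappa w+z$ are nonnegative. Both vanish on $\Gamma$, so

$$
(\partial_\nu v)_-\le\kappa|g|+\partial_\nu z. \tag{4.5}
$$

We estimate $z$ with an exponential weight, as in [1]. The function $\omega=\exp(-\operatorname{dist}(\cdot,\mathcal A)/\ell)$ equals one on $\mathcal A$ and satisfies $|\nabla\omega|\le\frac12\sqrt\kappa\,\omega$. Testing the equation for $z$ with $\omega^2z$ gives

$$
\tfrac12\big(\|\omega\nabla z\|^2+\kappa\|\omega z\|^2\big)\le\|\omega G\|\,\|\omega z\| .
$$

Thus $\kappa\|\omega z\|+\sqrt\kappa\,\|\omega\nabla z\|\le C\|\omega G\|$. By Green's formula,

$$
\int_\Gamma\partial_\nu z\,|e|=\int_{\mathcal I}\Big((G-\kappa z)\,\omega|e|-\nabla z\cdot\nabla(\omega|e|)\Big)\le C\|\omega G\|\,\|e\|_{H^1(\Omega)} .
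$$

Moreover, $\|\omega G\|\le C(\|\omega f_-\|+\ell^{-4}\rho^2)$, and (3.3) gives $\kappa\int_\Gamma|g||e|\le C\ell^{-2}\rho\|e\|_{H^1(\Omega)}$. Combining these bounds with (4.1)–(4.5), we arrive at

$$
E^2\le C\big(\ell^{-2}\rho+\ell^{-4}\rho^2+\|\omega f_-\|\big)(E+\rho). \tag{4.6}
$$

This leads to the main result.

**Theorem 2** *Assume* (A1) *and* (A2). *For every trial set $\mathcal A$ and every $\ell\in(0,1]$,*

$$
E(\Gamma)\le C\Big(\ell^{-2}R(\Gamma)+\big\|f_-\exp\big(-\operatorname{dist}(\cdot,\mathcal A)/\ell\big)\big\|_{L^2(\Omega)}\Big), \tag{4.7}
$$

*where $C$ depends only on $\Omega$, $\alpha$, $\psi_0$ and upper bounds for $\|y_d\|_\infty$ and $\|\psi\|_{C^4}$. In particular:*

(i) *If $\mathcal M=\Omega$, then $E\le CR$.*

(ii) *If $f\ge0$ within distance $r_0>0$ of $\mathcal A$, then $E\le CR(1+\log^2R)$, where $C$ also depends on $r_0$.*

(iii) *If $\mathcal A\subset\mathcal M$ and $f$ is Lipschitz, then $E\le CR^{1/3}$, where $C$ also depends on the Lipschitz constant.*

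*Proof.* By (2.2) and (2.4), $E\le C$ for every trial set. This proves (4.7) if $\ell^{-2}R\ge\rho_1$. Otherwise choose $\rho>R$ with $\ell^{-2}\rho\le\rho_1$. Then (4.6) gives $E\le C(\ell^{-2}\rho+\|\omega f_-\|)$, and we let $\rho\downarrow R$.

For (i) take $\ell=1$. In (ii) and (iii) we may assume $0<R\le1/2$; for $R=0$, letting $\ell\to0$ gives $E=0$. In (ii) the last term of (4.7) is at most $C\exp(-r_0/\ell)$, and we take $\ell=\min(1,r_0/|\log R|)$. In (iii) we have $f_-\le C\operatorname{dist}(\cdot,\mathcal A)$. The last term is then at most $C\ell$, and we take $\ell=R^{1/3}$. □

The residual also locates the active set.

**Corollary 1** *Assume* (A1) *and* (A2). *Let $\mathcal A_k\subset\mathcal M$ be trial sets with $\tilde K(\Gamma_k)\to0$, where $c_1\ge0$ and $c_2>0$. Then $E(\Gamma_k)\to0$. Every accumulation point of a sequence $x_k\in\mathcal A_k$ lies in $\mathcal A^*$, and $\operatorname{dist}(x,\mathcal A_k)\to0$ for every $x\in\operatorname{supp}\lambda^*$. In particular, if $\operatorname{supp}\lambda^*=\mathcal A^*$, then $\mathcal A_k\to\mathcal A^*$ in the Hausdorff distance.*

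*Proof.* By (2.6), $R(\Gamma_k)\to0$. Since $f$ is uniformly continuous, the last term of (4.7) tends to zero with $\ell$, uniformly over $\mathcal A\subset\mathcal M$. Thus $E(\Gamma_k)\to0$.

Suppose that $x_k\to x$ along a subsequence. By Proposition 2, $x\in\Omega$. For $r<r_1$, (3.1) and (3.2) give

$$
\limsup_k\ \sup_{B_{r/2}(x_k)}|w_k|\le Cr^2 .
$$

Hence $w^*\le Cr^2$ on $B_{r/4}(x)$. Letting $r\to0$ shows that $w^*(x)=0$.

Finally, suppose that a ball in $\Omega$ misses infinitely many $\mathcal A_k$. Passing to the limit in (2.3) gives $\alpha\Delta v^*+w^*+f=0$ in this ball, so $\lambda^*$ vanishes there. □

In [13] the factor $1/|\Gamma|$ is meant to stop the functional from becoming small merely because the interface shrinks. Corollary 1 shows that trial sets in $\mathcal M$ cannot lead $\tilde K$ to a false zero in this way.

## 5 Examples

*Example 1 (The normalized functional).* Let $\mathcal M=\Omega$. We construct trial sets with

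$$
K(\Gamma_k)\to0\qquad\text{and}\qquad y_{\Gamma_k}\to\psi\ne y^*\quad\text{in }L^2(\Omega).
$$

Take any trial set $\mathcal A$. From a cube in its interior remove $j^n$ open balls of radius $c/j$ with disjoint closures, and call the new interface $\Gamma^j$.

System (2.3) decouples over the components of the inactive set, so its solution is unchanged outside $\mathcal A$. In each ball, $w$ and $v$ have zero boundary values and, by (2.4), bounded Laplacians. Hence $|w|\le Cj^{-2}$ and $|\nabla w|+|\nabla v|\le Cj^{-1}$ there. The added surface measure is of order $j$. Thus the boundary integral in (1.3) stays bounded while $|\Gamma^j|\to\infty$. It follows that

$$
\limsup_{j\to\infty}\big(K(\Gamma^j)+\|y_{\Gamma^j}-\psi\|^2\big)\le C(1+c_2)\,|\Omega\setminus\mathcal A| .
$$

Now let $\mathcal A$ exhaust $\Omega$ and take a diagonal sequence. The limit $\psi$ differs from $y^*$ because $y^*=0<\psi$ on $\Sigma$.

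*Example 2 (The exponent).* Let $\Omega$ be the unit disc and $\alpha=1$. For small $r>0$ we construct data that satisfy (A2) with uniform bounds and have $\mathcal M=\Omega$. For these data, the trial set $\bar B_r$ will satisfy

$$
y_\Gamma\le\psi,\qquad R(\Gamma)=\|g\|_{L^2(\Gamma)}^{2/3}\le Cr,\qquad E(\Gamma)\ge\frac{cr}{\log^2r}. \tag{5.1}
$$

So in the plane the exponent $2/3$ in Theorem 2(i) cannot be increased, even for states that respect the constraint.

Put $\beta=1/\log(1/r)$. Let $v=0$ on $B_r$ and

$$
v=\beta\log(|x|/r)-\tfrac14(|x|^2-r^2)\qquad\text{for }r\le|x|\le1 .
$$

On this annulus $v$ is concave in $\log|x|$, so $\frac34\beta\log(|x|/r)\le v\le1$ there. Let $W$ be the radial solution of $\Delta W=v$ in $\Omega$ that vanishes on $B_r$. Radial integration gives

$$
0\le W\le\tfrac14,\qquad W\ge\tfrac3{16}\beta|x|^2\big(\log(|x|/r)-1\big). \tag{5.2}
$$

Set $w=0$ on $B_r$ and, outside $B_r$,

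$$
w=W+\beta r\,x_1\big(1-r^2/|x|^2\big)+16\beta r^2\log(|x|/r).
$$

The second term is dominated in absolute value by the third for $|x|\le8r$, and by the first for $|x|\ge8r$. For small $r$ we therefore have $0\le w\le1$, and $w\ge1/8$ on $\Sigma$.

Let $\psi$ be the quadratic polynomial with $\psi=w$ and $\Delta\psi=v$ on $\Sigma$, and let $y_d=\psi+1-w$. These data are uniformly bounded, $f=1-w\ge0$, and (2.3) holds. Since $|g|\le18\beta r$, the first two claims of (5.1) follow.

For the lower bound, fix $\zeta\in C_c^\infty(B_{1/2})$ with $\zeta=1$ on $B_{1/4}$. For $\varphi\in H^3_{\rm loc}(\Omega)$ put

$$
Q(\varphi)=\langle\Delta^2\varphi+\varphi+f,\ \zeta\,\partial_1\varphi\rangle .
$$

Integration by parts gives

$$
\langle\Delta^2\varphi,\zeta\,\partial_1\varphi\rangle=\int\Delta\varphi\,\Big(-\tfrac12\partial_1\zeta\,\Delta\varphi+2\nabla\zeta\cdot\nabla\partial_1\varphi+\Delta\zeta\,\partial_1\varphi\Big).
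$$

Hence $Q$ is Lipschitz in the $H^2(B_{1/2})$ norm on bounded sets, uniformly in $r$. In the plane $w^*$ is $C^1$, and its gradient vanishes on $\mathcal A^*$. Thus $Q(w^*)=0$.

Now consider $\tilde w=W+\beta rx_1\in H^3(\Omega)$. It satisfies $\Delta\tilde w=v$ and $|\tilde w-w|\le Cr^2$, and

$$
\Delta^2\tilde w+\tilde w+f=(\Delta v+1)+(\tilde w-w).
$$

The measure $\Delta v+1$ has mass $2\pi\beta$ and is supported in $\bar B_r$, where $\partial_1\tilde w=\beta r$. Using the interior $H^2$ estimate, we conclude that

$$
2\pi\beta^2r-Cr^2\le Q(\tilde w)-Q(w^*)\le C\|\tilde w-w^*\|_{H^2(B_{1/2})}\le C\big(E(\Gamma)+r^2\big).
$$

This proves the last claim of (5.1).

## 6 Conclusions

For smooth trial sets in $\mathcal M$, the functional of [13] becomes a reliable stopping criterion once the factor $1/|\Gamma|$ is removed. No perimeter penalty or other geometric restriction is required, and the penalty on the sign of the interface multiplier can be dropped.

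These are a posteriori statements about the undiscretized problem. We do not claim that a particular level set iteration drives the residual to zero. Optimality of the exponent has been shown only for the Neumann residual in Theorem 2(i), and only in the plane.

## Appendix A. Proof of Theorem 1

The case $n=2$ follows from the case $n=3$ by adding a dummy variable, so let $n=3$. In this appendix $C$ and $c$ are absolute constants. We keep the hypotheses of Theorem 1, except that $0\in\mathcal A$ is assumed only in the final argument. Write

$$
g=\partial_\nu w,\qquad P=|\nabla w_+|,\qquad Z=\{w=0\}\setminus\mathcal A .
$$

As in Proposition 1, Kato's inequality shows that

$$
\mu=\Delta w_+-v\,\mathbf 1_{\{w>0\}} \tag{A.1}
$$

is a nonnegative measure in $B_1$. It is concentrated on $\{w_+=0\}$.

**Lemma 1** *Let $\bar B_{2r}(z)\subset B_1$ and $t,\Lambda>0$, and suppose that $|\nabla w|\le\Lambda$ on $Z\cap B_{2r}(z)$. With $D=\{w<2t\}\cap B_{2r}(z)$,*

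$$
\mu(\bar B_r(z))\le C\Big(\frac{\Lambda^2}t+\frac t{r^2}+N\Big)|D|+\frac C\Lambda\Big(N^2+tN+\frac1r\int_DP^2+\Big(N+\frac t{r^2}\Big)\int_{B_{2r}(z)}P\Big). \tag{A.2}
$$

*Proof.* Let $\zeta\in C_c^\infty(B_{2r}(z))$ be a standard cutoff with $\zeta=1$ on $\bar B_r(z)$. Define $a\in C^{1,1}(\mathbb R)$ by

$$
a(s)=s\ \text{ for }s\le t,\qquad a''=-1/t\ \text{ on }(t,2t),\qquad a(s)=\tfrac32t\ \text{ for }s\ge2t .
$$

Put $S=\{t<w<2t\}$. Testing (A.1) with the Lipschitz function $a'(w_+)\zeta$ gives

$$
\int\zeta\,d\mu=\frac1t\int_SP^2\zeta+\int\big(a(w_+)-\tfrac32t\big)\Delta\zeta-\int_{\{w>0\}}v\,a'(w)\,\zeta .
$$

The last two integrands vanish outside $D$. Hence

$$
\mu(\bar B_r(z))\le\frac1t\int_SP^2\zeta+C\Big(\frac t{r^2}+N\Big)|D|. \tag{A.3}
$$

The function $\Psi_0=(|\nabla w|-\Lambda)_+$ is a convex, 1-Lipschitz function of $\nabla w$. Therefore $\Delta\Psi_0\ge-|\nabla v|$ weakly outside $\mathcal A$. The nonnegative function $a(w_+)\zeta$ vanishes on $\Gamma$ and is an admissible test function, so

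$$
\int_{\{w>0\}}\nabla\Psi_0\cdot\nabla\big(a(w)\zeta\big)\le\tfrac32tN. \tag{A.4}
$$

Since $\Psi_0=0$ on $Z\cap B_{2r}(z)$, the function $\Psi=\Psi_0\mathbf 1_{\{w>0\}}$ belongs to $W^{1,\infty}(B_{2r}(z)\setminus\mathcal A)$, with gradient $\mathbf 1_{\{w>0\}}\nabla\Psi_0$. Its trace on $\Gamma$ is $(g-\Lambda)_+$. Green's formula outside $\mathcal A$ turns (A.4) into

$$
-\int\Psi\,\Delta\big(a(w)\zeta\big)\le\int_\Gamma(g-\Lambda)_+\,g\,\zeta+\tfrac32tN\le N^2+\tfrac32tN .
$$

Expanding the Laplacian and using $0\le\Psi\le P$, we obtain

$$
\frac1t\int_S\Psi P^2\zeta\le C\Big(N^2+tN+\frac1r\int_DP^2+\Big(N+\frac t{r^2}\Big)\int_{B_{2r}(z)}P\Big).
$$

On $S$ we have $P^2\le4\Lambda^2+\Psi P^2/\Lambda$. Inserting this into (A.3) proves (A.2). □

**Lemma 2** *For every $\theta\in(0,1)$ there is $\varepsilon=\varepsilon(\theta)\in(0,1)$ such that the conditions $w\le1$ in $B_1$, $w(0)\ge\theta$ and $N\le\varepsilon$ imply $\mathcal A\cap B_{1/16}=\emptyset$.*

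*Proof.* We apply Lemma 1 twice. The first application shows that $\mu$ is small. The second shows that a small $\mu$ cannot make $w$ vanish.

*Step 1: The gradient on $Z$.* We use the following extension, due to Caffarelli, Jerison and Kenig [4, Thm. 1.3 and Rem. 1.5], of the monotonicity formula of [3]. If $\varphi_1,\varphi_2\ge0$ are continuous in $B_1$, $\varphi_1\varphi_2=0$ and $\Delta\varphi_i\ge-1$, then for $0<s\le1/2$

$$
s^{-4}\prod_{i=1}^2\int_{B_s}\frac{|\nabla\varphi_i|^2}{|x|^{n-2}}\le C\Big(1+\|\varphi_1\|_{L^2(B_1)}^2+\|\varphi_2\|_{L^2(B_1)}^2\Big)^2 .
$$

For $x\in Z\cap B_{1/2}$, apply this after rescaling to $w_+$ and $w_-/\varepsilon$ in $B_{1/2}(x)$. Both functions are bounded by one. Since $w$ is $C^1$ near $x$, letting $s\to0$ gives $|\nabla w(x)|^4\le C\varepsilon^2$. For small $\varepsilon$, therefore,

$$
|\nabla w|\le\varepsilon^{1/3}\qquad\text{on }Z\cap B_{1/2}. \tag{A.5}
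$$

*Step 2: The measure $\mu$ is small.* Testing (A.1) with a cutoff gives $\mu(B_{3/4})\le C$. Next we test with $(2t-w_+)_+\zeta$, where $\zeta\in C_c^\infty(B_{3/4})$ is a cutoff equal to one on $B_{1/2}$. This gives

$$
\int_{B_{1/2}\cap\{w<2t\}}P^2\le Ct\qquad\text{for }0<t\le1 .
$$

In particular $\int_{B_{1/2}}P^2\le C$. Lemma 1 with $z=0$, $r=1/4$, $t=\varepsilon^{1/2}$ and $\Lambda=\varepsilon^{1/3}$ now yields

$$
\mu(B_{1/4})\le C\varepsilon^{1/6}. \tag{A.6}
$$

*Step 3: Choice of a scale.* Let $H$ solve $\Delta H=v\mathbf 1_{\{w>0\}}$ in $B_{1/4}$ with $H=w_+$ on $\partial B_{1/4}$. Let $\mu'$ be the restriction of $\mu$ to $B_{1/4}$. By the Riesz decomposition, $U=H-w_+$ is the Green potential of $\mu'$. So at every point of $B_{1/4}$,

$$
0\le U(x)\le\int\frac{d\mu'(\xi)}{|x-\xi|}. \tag{A.7}
$$

We have $0\le H\le C$ and $H(0)\ge\theta$. For small $\varepsilon$, the classical Harnack and gradient estimates give

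$$
H\ge4t,\qquad|\nabla H|\le C\qquad\text{on }B_{1/8},
$$

where from now on $t=c\theta\le1$ is fixed.

Let $\eta\le\min(t/4,1/100)$ be a positive number, to be chosen below in terms of $\theta$. By (A.6) we can take $\varepsilon\le\eta$ so small that $\mu'$ has mass at most $\eta^3$.

Suppose that $z\in\mathcal A\cap B_{1/16}$, and put $m(s)=\mu'(\bar B_s(z))$. Since $w(z)=0$,

$$
4t\le U(z)\le\int_0^\infty m(s)s^{-2}\,ds .
$$

If $m(s)<\eta s^2$ for all $s>0$, the integral is at most $2\eta$, which is impossible. Hence there is a largest $r>0$ with $m(r)\ge\eta r^2$. It satisfies $r\le\eta$, so $\bar B_{4r}(z)\subset B_{1/8}$. By maximality,

$$
m:=m(r)=\eta r^2,\qquad m(4r)\le16m,\qquad\int_r^\infty m(s)s^{-2}\,ds\le2\eta. \tag{A.8}
$$

*Step 4: The contradiction.* On $B_{2r}(z)$, the part of $\mu'$ outside $\bar B_{4r}(z)$ contributes at most $4\eta\le t$ to the integral in (A.7). On $D=\{w<2t\}\cap B_{2r}(z)$ we have $U>2t$, so there the part inside $\bar B_{4r}(z)$ contributes more than $t$. The weak $L^3$ estimate for Newtonian potentials gives

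$$
|D|\le C(m/t)^3. \tag{A.9}
$$

For $s=2r$ and $s=4r$, (A.7) and (A.8) show that the mean of $U$ over $\partial B_s(z)$ is at most $2\eta$. On these spheres we also have $|H-H(z)|\le C\eta$. Thus both spherical means of $w_+^2$ are within $C\eta$ of $H(z)^2$. Their difference equals

$$
\frac1{4\pi}\int_{2r}^{4r}s^{-2}\int_{B_s(z)}\Delta(w_+^2)\,ds,\qquad\text{where }\Delta(w_+^2)=2P^2+2w_+v .
$$

It follows that

$$
\frac1r\int_{B_{2r}(z)}P^2\le C\eta,\qquad\frac1{r^2}\int_{B_{2r}(z)}P\le C\eta^{1/2}. \tag{A.10}
$$

We apply Lemma 1 with $\Lambda=bt^2/m$, where $b>0$ is a small absolute constant. Since $m\le1$, (A.5) permits this once $\varepsilon^{1/3}\le bt^2$. We insert (A.9) and (A.10), use $m=\eta r^2$ and $r\le\eta\le t$, and divide by $m$. The result is

$$
1\le C\Big(b^2+\eta+\frac{\eta^{1/2}}{bt^2}\Big).
$$

This is false if we choose first $b$, then $\eta$, and then $\varepsilon$ sufficiently small. □

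We now complete the proof of Theorem 1. The gradient estimate for nonnegative solutions of Poisson's equation, applied to $w+N$, gives an absolute constant $C_0\ge1$ such that

$$
|\nabla w(x_0)|\le C_0\,\frac{w(x_0)+N}r \tag{A.11}
$$

whenever $r\le1$ and $B_{r/16}(x_0)\subset B_1\setminus\mathcal A$. Put $L=5C_0$ and $\theta=2^{-L}$, and let $\varepsilon=\varepsilon(\theta)$ be given by Lemma 2.

Assume that $0\in\mathcal A$, and suppose that the maximum of $(1-|x|)^Lw(x)$ over $\bar B_1$ exceeds $N/\varepsilon$. It is attained at a point $x_0\notin\mathcal A$ with $0<|x_0|<1$ and $w(x_0)>N/\varepsilon$. With $r=(1-|x_0|)/2$ we have $w\le2^Lw(x_0)$ on $B_r(x_0)$.

In three dimensions, none of the four terms of $N$ increases when $w$ is replaced by $w(x_0+r\,\cdot)$. Lemma 2 therefore applies to $w(x_0+r\,\cdot)/(2^Lw(x_0))$ and shows that $B_{r/16}(x_0)$ does not meet $\mathcal A$. By (A.11),

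$$
|\nabla w(x_0)|\le2C_0\,w(x_0)/r .
$$

On the other hand, the first order condition at the maximum point gives

$$
|\nabla w(x_0)|=\frac{L\,w(x_0)}{2r}=\tfrac52C_0\,w(x_0)/r .
$$

This contradiction proves that $(1-|x|)^Lw(x)\le N/\varepsilon$ in $B_1$. □
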